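# Rerandomization in split-plot designs: a limit law for any number of whole plots and a phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A split-plot experiment randomizes one factor across whole plots and another within them. Under Mahalanobis rerandomization, the Horvitz–Thompson and Hájek estimators are known to converge to the sum of a normal and a truncated normal vector. That result requires many whole plots of bounded average size, a fixed number of covariates, and a fixed threshold. We give an approximation that holds for every number of whole plots and allows large whole plots, singular covariance matrices, more covariates than whole plots, and exponentially small acceptance probabilities. It contains the known law as a special case. It also shows that balancing covariates within whole plots changes the distribution of the whole-plot assignment. We derive the resulting bias and variance inflation in closed form. For equal whole-plot allocation and high-dimensional covariates, we find a sharp critical acceptance rate below which the Horvitz–Thompson estimator is inconsistent for some bounded outcomes.

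## 1 Introduction

When one factor of an experiment can only be applied to groups of units, the usual solution is a split-plot design. The groups, called whole plots, are randomized to that factor, and the units in each group, called subplots, are randomized to a second factor. Zhao et al. (2018) and Mukerjee and Dasgupta (2022) developed exact design-based inference for such experiments. Zhao and Ding (2022) proved asymptotic normality of the Horvitz–Thompson and Hájek estimators.

Rerandomization discards assignments with poor covariate balance (Morgan and Rubin, 2012). Li et al. (2018) found its limit law for completely randomized experiments, and parallel results cover factorial, stratified, and cluster experiments (Li et al., 2020; Wang et al., 2023; Lu et al., 2023). Wang and Li (2022) let the threshold and the number of covariates vary in completely randomized experiments. Their argument divides a Berry–Esseen bound by the acceptance probability, which can therefore decay at most polynomially.

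The closest work to ours is Shi et al. (2022), who introduced split-plot rerandomization. Their main result, Theorem 2, gives the limit law when the number $W$ of whole plots diverges, with a fixed threshold and covariate dimension. Their conditions imply that the average whole-plot size is bounded and that every covariate varies within whole plots; see Section S1.3.

Outside that regime, the two stages interact. The covariance of the subplot imbalance depends on the whole-plot assignment, so some whole-plot assignments pass the balance check more often than others. This happens even when all whole plots have identical covariate means. We obtain four results.

1. Theorem 1 is a finite-sample approximation for both estimators and every $W\ge2$. Its error depends only on subplot leverage and the logarithm of the acceptance probability.
2. Theorem 2 recovers the law of Shi et al. (2022) under strictly weaker conditions.
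3. Theorem 3 gives the laws that replace it when the interaction between the stages is not negligible.
4. Theorem 4 locates a sharp threshold for consistency.

In one example, a nominal acceptance rate $e^{-\kappa W}$ multiplies the asymptotic variance of the whole-plot effect estimator by $1/(1-2\kappa)$ for $\kappa<1/2$ and destroys consistency for $\kappa>1/2$. Kallus (2018) gave an example of nonvanishing variance under an essentially deterministic balanced design. In our example, the accepted fraction of assignments is $e^{-o(N)}$, where $N$ is the number of subplots.

The proofs combine Slepian–Stein interpolation (see Chernozhukov et al., 2013) with swap couplings of the kind used by Bolthausen (1984) and, for strata, by Tian et al. (2025). We also use the coupling of Hájek (1960) and exponential tilting as in Bahadur and Rao (1960). The transition is of the Curie–Weiss type (Ellis and Newman, 1978). Our bound on exponential moments of quadratic forms is a standard device in that literature (Deb and Mukherjee, 2023).

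Throughout, $\mathcal I(\cdot)$ is the indicator function, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$. The order $\preceq$ is the positive semidefinite order. For sequences of random vectors of fixed dimension, $U\approx U'$ means that $Ef(U)-Ef(U')\to0$ for every bounded Lipschitz $f$. Let $\mathcal F$ contain the $C^3$ functions on $\mathbb R^3$ whose values and partial derivatives up to order three are bounded by one in absolute value. By mollification, $\mathcal F$ suffices for checking $\approx$ in $\mathbb R^3$. The positive constants $C$ and $c'$ may change from line to line.

## 2 Review of split-plot rerandomization

Whole plot $w\in\{1,\dots,W\}$ has $M_w$ subplots. Put $N=\sum_wM_w$ and $\alpha_w=WM_w/N$. The design has two independent stages:

(I) A complete randomization gives level $a\in\{0,1\}$ of factor A to $W_a=p_aW$ whole plots. Write $A=(A_1,\dots,A_W)^T$ for the result and $\tilde A=A-p_11_W$.

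(II) Independently in each whole plot $w$, a complete randomization gives level $b\in\{0,1\}$ of factor B to $q_{wb}M_w$ subplots.

Subplot $ws$ has fixed potential outcomes $Y_{ws}(ab)$ and covariates $x_{ws}\in\mathbb R^L$. Their population means are $\bar Y(ab)$ and $\bar x$, and $\bar x_w$ is the covariate mean in whole plot $w$. The vector of main effects and interaction is
$$\tau=\sum_{a,b}G_{ab}\bar Y(ab),\qquad G_{ab}=\big(a-\tfrac12,\ b-\tfrac12,\ (2a-1)(2b-1)\big)^T.$$

Let $\hat Y_w(ab)$ and $\hat x_w(b)$ be the averages of $Y_{ws}(ab)$ and $x_{ws}$ over the subplots of $w$ at level $b$. Define
$$\hat Y_{\rm ht}(ab)=\frac1{W_a}\sum_{w:A_w=a}\alpha_w\hat Y_w(ab),\qquad \hat Y_{\rm haj}(ab)=\frac{\hat Y_{\rm ht}(ab)}{\hat\alpha_a},\qquad \hat\alpha_a=\frac1{W_a}\sum_{w:A_w=a}\alpha_w .$$
The Horvitz–Thompson and Hájek estimators are $\hat\tau_*=\sum_{a,b}G_{ab}\hat Y_*(ab)$ for $*={\rm ht},{\rm haj}$. The same contrasts of the covariates form $\hat\tau_{*,x}\in\mathbb R^{3L}$. When $*={\rm haj}$, we center the data so that $\bar x=0$ and $\bar Y(ab)=0$. This changes neither $\hat\tau_{\rm haj}-\tau$ nor $\hat\tau_{{\rm haj},x}$.

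Let $K\ge1$ be the rank of $\operatorname{cov}(\hat\tau_{{\rm ht},x})$. Choose a $K\times3L$ matrix $R$ such that $R^TR$ is its Moore–Penrose inverse. For a deterministic $3\times3$ scaling matrix $\Omega$, put
$$X=R\hat\tau_{*,x},\qquad T=\Omega(\hat\tau_*-\tau),\qquad \mathcal M=\{\|X\|^2\le d\}.$$
Rerandomization repeats both stages until $\mathcal M$ occurs. When $K=3L$, these are the two schemes of Shi et al. (2022).

The contribution of whole plot $w$ at level $a$ is $Z_w(a)=(X_w(a),T_w(a))$, where
$$X_w(a)=\frac{R}{W_a}\sum_bG_{ab}\otimes\{\alpha_w\hat x_w(b)-\bar x\},\qquad T_w(a)=\frac{\Omega}{W_a}\sum_bG_{ab}\{\alpha_w\hat Y_w(ab)-\bar Y(ab)\}.$$
These vectors are independent across $w$ and independent of $A$, and $\sum_wEZ_w(a)=0$. We have
$$(X,T)=\sum_wZ_w(A_w)\quad({\rm ht}),\qquad (X,T)=\sum_wZ_w(A_w)/\hat\alpha_{A_w}\quad({\rm haj}).\tag{1}$$

Let $(A^\circ,X^\circ,T^\circ)$ be centered normal with the covariance of $(A,\sum_wZ_w(A_w))$. Denote its covariance blocks by $\Sigma_{AA}$, $\Sigma_{TA}$, $\Sigma_{TX}$, and so on; note that $\Sigma_{XX}=I_K$. For $\Omega=\sqrt WI_3$, Theorem 2 of Shi et al. (2022) states that
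$$T\mid\mathcal M\ \approx\ (\Sigma_{TT}-\Sigma_{TX}\Sigma_{XT})^{1/2}\epsilon+\Sigma_{TX}\zeta_{K,d}.\tag{2}$$
Here $\epsilon\sim\mathcal N(0,I_3)$, and $\zeta_{K,d}$ is an independent $\mathcal N(0,I_K)$ vector conditioned to have squared norm at most $d$.

## 3 Asymptotic distribution

### 3.1 Any number of whole plots

Let $L_{\rm in}$ be the dimension of the span of the vectors $x_{ws}-\bar x_w$.

**Condition 1.** For a constant $c>0$:

(i) $p_a$, $q_{wb}$, and $\alpha_w$ are all at least $c$;

(ii) $cK\le d\le K/c$, and either $L_{\rm in}=0$ or $L_{\rm in}\ge cK$;

(iii) $\sum_{w,a}\operatorname{tr}\operatorname{cov}\{T_w(a)\}\le1/c$.

Part (ii) is automatic for fixed $L$ and $d>0$. Part (iii) only restricts the size of $\Omega$.

Let $h_{\rm in}$ be the largest squared change in $(X,T)$, over all assignments, caused by exchanging the levels of two subplots in one whole plot. This measures subplot leverage, and is of order $K/N$ in all our examples.

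Given $A$, let $(\check X,\check T)$ be normal with the same conditional mean and covariance as $(X,T)$. Put $\check{\mathcal M}=\{\|\check X\|^2\le d\}$. This model keeps the exact distribution of $A$.

**Theorem 1.** *Under Condition 1, there is a constant $C$ depending only on $c$ with the following property for $*={\rm ht},{\rm haj}$ and every $W\ge2$. Suppose that*
$$1\le r\le K/c,\qquad h_{\rm in}r^3\le1/C,\qquad \max\{\operatorname{pr}(\mathcal M),\operatorname{pr}(\check{\mathcal M})\}\ge e^{-r}.$$
*Then, whenever $f(A,\cdot)\in\mathcal F$ for every value of $A$,*
$$\left|\frac{\operatorname{pr}(\mathcal M)}{\operatorname{pr}(\check{\mathcal M})}-1\right|+\Big|E\{f(A,T)\mid\mathcal M\}-E\{f(A,\check T)\mid\check{\mathcal M}\}\Big|\le C(h_{\rm in}r^3)^{1/32}.$$

The function $f$ may depend on $A$ arbitrarily. Write $m(A)=E(X\mid A)$ and $V(A)=\operatorname{cov}(X\mid A)$. Theorem 1 then shows that the accepted whole-plot assignment is close in total variation to the distribution with weights
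$$g\{m(A),V(A)\},\qquad\text{where}\quad g(m,V)=\operatorname{pr}\{\|\mathcal N(m,V)\|^2\le d\}.\tag{3}$$
The dependence on $m(A)$ is the intended effect of rerandomization. The dependence on $V(A)$ is the interaction between the stages, and is absent from (2).

### 3.2 Many whole plots

Define the whole-plot leverage and a logarithmic measure of the nominal acceptance rate by
$$h_{\rm b}=\max_{w,a}E\|Z_w(a)\|^2,\qquad \ell=1-\log\operatorname{pr}(\chi^2_K\le d).$$

**Condition 2.** As $W\to\infty$, $\sum_{w,a}E\|T_w(a)\|^2=O(1)$ and $\max_{w,a}\{E\|T_w(a)\|^2+\|EX_w(a)\|^2\}\to0$.

**Theorem 2.** *Assume Conditions 1 and 2 and $h_{\rm b}\ell^3\to0$. For $*={\rm haj}$, assume also that $K\ell^2W^{-2}\sum_w\alpha_w^2\to0$. Then (2) holds and $\operatorname{pr}(\mathcal M)/\operatorname{pr}(\chi_K^2\le d)\to1$.*

Theorem 2 needs neither invertibility nor limiting covariance matrices, and the whole plots may be arbitrarily large. If $h_{\rm b}=O(K/W)$ and $\sum_w\alpha_w^2=O(W)$, its growth requirement is $K\ell^3=o(W)$.

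**Corollary 1.** *Conditions 1 and 2 of Shi et al. (2022), with fixed $L$ and $d$, imply the assumptions of Theorem 2 for $\Omega=\sqrt WI_3$. They also imply $N=O(W)$ and $L_{\rm in}=L$.*

## 4 Bias, variance inflation, and inconsistency

### 4.1 Limit laws with many covariates

In this section $*={\rm ht}$; the two schemes coincide when the whole plots have equal sizes. Let $D_w$ be $\operatorname{cov}\{X_w(1)\}-\operatorname{cov}\{X_w(0)\}$ minus its average over $w$. Define $\gamma\in\mathbb R^W$, the positive semidefinite matrix $J\in\mathbb R^{W\times W}$, and two scalars by
$$\gamma_w=\operatorname{tr}D_w,\qquad J_{ww'}=\tfrac12\operatorname{tr}(D_wD_{w'}),\qquad \beta=1-\frac dK,\qquad\theta=\frac{\ell\,\|J\|}K .$$
All four can be computed before the experiment. The next condition bounds each whole plot's share of the within-plot variance in every direction.

**Condition 3.** As $W\to\infty$, $\max_{w,a}\|\operatorname{cov}\{X_w(a)\}\|=O(1/W)$.

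**Theorem 3.** *Assume Conditions 1–3, $K\to\infty$, and $h_{\rm in}\ell^3\to0$. Suppose that the vectors $\alpha_w\bar x_w-\bar x$ span a space of bounded dimension.*

*(i) Suppose that $d-K=O(\sqrt K)$, $\|\gamma\|=O(\sqrt K)$, and $\max_w|\gamma_w|=o(\sqrt K)$. Then, with an independent $\epsilon_0\sim\mathcal N(0,1)$,*
$$T\mid\mathcal M\ \approx\ T^\circ\ \big|\ \{\gamma^TA^\circ+\sqrt{2K}\,\epsilon_0\le d-K\}.$$

*(ii) Suppose that $\ell\to\infty$, $\ell=O(W)$, $\beta\|\gamma\|=O(1)$, $\beta\max_w|\gamma_w|\to0$, and $\limsup\theta<1$. Then*
$$T\mid\mathcal M\ \approx\ \mathcal N\big(\nu,\ \Sigma_{TT}-\beta\Sigma_{TX}\Sigma_{XT}+\Xi\big),$$
*where, with $\Gamma=\Sigma_{AA}-\beta\Sigma_{AX}\Sigma_{XA}$ and $\Delta=\Sigma_{TA}-\beta\Sigma_{TX}\Sigma_{XA}$,*
$$\nu=-\frac\beta2\,\Delta(I-\beta^2J\Gamma)^{-1}\gamma,\qquad \Xi=\beta^2\Delta(I-\beta^2J\Gamma)^{-1}J\Delta^T\succeq0 .$$

The span assumption holds when a few whole-plot covariates are combined with any number of covariates centered within whole plots. Part (i) covers fixed nominal acceptance rates and gives a skew-normal law. Part (ii) covers rates as small as $e^{-O(W)}$. Relative to (2), it adds a bias $\nu$ and a covariance $\Xi$.

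**Corollary 2.** *In Theorem 3(i), (2) holds if and only if $\Sigma_{TA}\gamma=o(\sqrt K)$. In Theorem 3(ii), it holds if and only if $\nu\to0$ and $\Xi\to0$. For every design with $p_0=p_1$, we have $\gamma=0$. Thus, in either part, $p_0=p_1$ and $\ell=o(W)$ imply (2), however large $K/W$ is.*

### 4.2 A sharp threshold

The restriction $\limsup\theta<1$ marks a change in behavior. The next result places no restriction on the span of the whole-plot means.

**Theorem 4.** *Assume Conditions 1(i)–(ii) and 3. Suppose that $p_0=p_1$, $\sum_w\alpha_w^2=O(W)$, $K/W\to\infty$, $\ell\asymp W$, and $h_{\rm in}\ell^3\to0$, with $h_{\rm in}$ computed from $X$ alone.*

*(i) If $\limsup\theta<1$, then $\hat\tau_{\rm ht}-\tau\to0$ in probability given $\mathcal M$, for all uniformly bounded potential outcomes.*

*(ii) If $\liminf\theta>1$, there are uniformly bounded potential outcomes with no treatment effects, and a constant $\delta>0$, such that*
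$$\liminf\operatorname{pr}\big(\|\hat\tau_{\rm ht}-\tau\|\ge\delta\mid\mathcal M\big)>0.$$

Without rerandomization, the estimator in part (ii) has error $O_{\mathbb P}(W^{-1/2})$.

## 5 Examples

Let all whole plots have size $M$, a power of two, and let $q_{wb}=1/2$. In each whole plot, each covariate is either zero or one of the mean-zero columns of a Sylvester–Hadamard matrix, with different covariates using different columns. Then $K=2L$, $m(A)=0$, and $h_{\rm in}\asymp L/N$. In suitable orthonormal coordinates,
$$\operatorname{cov}\{X_w(1)\}=\operatorname{diag}(P_w/p_1,\,0),\qquad\operatorname{cov}\{X_w(0)\}=\operatorname{diag}(0,\,P_w/p_0).$$
Here $P_w$ is diagonal and records the share of whole plot $w$ in the sum of squares of each covariate. We take $\Omega=\sqrt WI_3$.

**Example 1 (few whole plots).** Fix $W$ and $d$, and let $M\to\infty$. Use one covariate, which is nonzero only in whole plot 1. Given $A$, we have $\|\check X\|^2\sim\chi_1^2/p_{A_1}$. Theorem 1 gives
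$$\frac{\operatorname{pr}(A_1=1\mid\mathcal M)}{\operatorname{pr}(A_1=0\mid\mathcal M)}\to\frac{p_1\operatorname{pr}(\chi^2_1\le p_1d)}{p_0\operatorname{pr}(\chi^2_1\le p_0d)}.$$
If $p_0\ne p_1$ and the outcome is the indicator of whole plot 1, the bias does not vanish as $N\to\infty$.

In the next two examples, half of the whole plots have type $y_w=1$ and half have type $y_w=-1$. We set $Y_{ws}(ab)=y_w$, so $\tau=0$.

**Example 2 (bias at a fixed acceptance rate).** Fix $p_1\neq1/2$ and a nominal acceptance rate in $(0,1)$. Take $M>L=W$, with the covariates nonzero exactly in the whole plots of type $1$. Then $\gamma=(p_1^{-1}-p_0^{-1})y$ and $\|\Sigma_{TA}\gamma\|\asymp\sqrt K$. By Corollary 2, (2) fails. Since $h_{\rm b}\ell^3=O(1)$ here, the assumption $h_{\rm b}\ell^3\to0$ in Theorem 2 cannot be replaced by boundedness.

**Example 3 (phase transition).** Take $p_1=1/2$, $L=W^2$, and $M/W^4\to\infty$. Half of the covariates are nonzero exactly in type $1$, and the others exactly in type $-1$. Then $\gamma=0$, $J=2KW^{-2}yy^T$, and $\theta=2\ell/W$.

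Choose $d$ so that $\operatorname{pr}(\chi_K^2\le d)=e^{-\kappa W}$ with $\kappa>0$. Let $\hat\tau_{\rm A}$ be the first coordinate of $\hat\tau_{\rm ht}$. For $\kappa<1/2$, Theorem 3(ii) gives
$$\sqrt W\hat\tau_{\rm A}\mid\mathcal M\ \approx\ \mathcal N\Big(0,\frac4{1-2\kappa}\Big),$$
whereas (2) predicts $\mathcal N(0,4)$. For $\kappa>1/2$, the estimator is inconsistent: as $J$ has rank one, these are, up to sign, the outcomes constructed in the proof of Theorem 4(ii).

## 6 Discussion

A joint balance check favors whole-plot assignments under which subplot balance is easy to achieve. In Example 3, those assignments put similar whole plots in the same arm. The quantities $\gamma$ and $\theta$ measure this effect at the design stage. One can avoid it by settling the whole-plot assignment first and then redrawing only the subplot assignments.

We do not claim that the exponents in Theorem 1 are optimal. When $\ell\asymp W$ and $h_{\rm in}\asymp K/N$, our conditions require an average whole-plot size of larger order than $KW^2$. We have not treated the boundary $\theta=1$, the analog of Theorem 3 without the span assumption, or variance estimation in the new regimes.

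## References

Bahadur, R. R. and Rao, R. R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Deb, N. and Mukherjee, S. (2023). Fluctuations in mean-field Ising models. *Ann. Appl. Probab.* 33.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Ellis, R. S. and Newman, C. M. (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrsch. Verw. Gebiete* 44.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

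Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *J. R. Stat. Soc. B* 80.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. *Proc. Natl. Acad. Sci.* 115.

Li, X., Ding, P. and Rubin, D. B. (2020). Rerandomization in $2^K$ factorial experiments. *Ann. Statist.* 48.

Lu, X., Liu, T., Liu, H. and Ding, P. (2023). Design-based theory for cluster rerandomization. *Biometrika* 110.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40.

Mukerjee, R. and Dasgupta, T. (2022). Causal inference from possibly unbalanced split-plot designs: a randomization-based perspective. *Statist. Sinica* 32.

Shi, W., Zhao, A. and Liu, H. (2022). Rerandomization and covariate adjustment in split-plot designs. arXiv:2209.12385.

Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.

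Wang, X., Wang, T. and Liu, H. (2023). Rerandomization in stratified randomized experiments. *J. Amer. Statist. Assoc.* 118.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* 50.

Zhao, A. and Ding, P. (2022). Reconciling design-based and model-based causal inferences for split-plot experiments. *Ann. Statist.* 50.

Zhao, A., Ding, P., Mukerjee, R. and Dasgupta, T. (2018). Randomization-based causal inference from split-plot designs. *Ann. Statist.* 46.

# Supplementary Material

## S1 Proofs

When we apply a lemma or Theorem 1, its constant $c$ may be smaller than the one first given in Condition 1. Note that $\ell=O(K)$, because $\operatorname{pr}(\chi_K^2\le cK)\ge\operatorname{pr}(\chi_1^2\le c)^K$.

### S1.1 Proof of Theorem 1

**Lemma S1.** *Let $F$ be the distribution function of $\|\mathcal N(m,V)\|^2$ in dimension $K$, where $\|V\|\le1/c$ and $\operatorname{tr}V\ge cK$. Let $1\le r\le K/c$ and $0<\varepsilon\le1/2$. There is $C_1\geq1$, depending only on $c$, such that with $\Lambda=C_1\varepsilon^{-3}\sqrt{r/K}$,*
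$$F(t+u)\le e^{\Lambda u}\{F(t)+\varepsilon e^{-r}\}\qquad(t\in\mathbb R,\ u\ge0).$$

*Proof.* The number $k$ of eigenvalues of $V$ that are at least $c/2$ satisfies $k\ge c^2K/2$. Split off an independent $\mathcal N(0,cI_k/2)$ component on their eigenspace, and condition on the remainder. A noncentral $\chi^2_k$ variable is distributed as $\chi^2_k$ plus an independent Poisson mixture of chi-squared variables. Hence $F$ is the law of $(c/2)\chi_k^2$ plus an independent variable. The claimed inequality is preserved by convolution, so it suffices to treat the distribution function $F_k$ of $\chi^2_k$.

Integrating the identity $(2tF_k')'=(k-t)F_k'$ gives
$$(\log F_k)'(t)=E(k-\chi_k^2\mid\chi_k^2\le t)/(2t).$$
For $s>0$ we have $Ee^{s(k-\chi_k^2)}\le e^{ks^2}$. By Jensen's inequality, the conditional mean is at most $ks+s^{-1}\log\{1/F_k(t)\}$. Optimizing over $s$ yields $(\log F_k)'(t)\le t^{-1}[k\log\{1/F_k(t)\}]^{1/2}$.

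Define $t_0$ by $F_k(t_0)=\varepsilon e^{-r}$. The Chernoff bound $F_k(t)\le(et/k)^{k/2}$ gives $t_0\ge c'\varepsilon^2k$. Thus $(\log F_k)'\le C\varepsilon^{-3}\sqrt{r/K}$ on $[t_0,\infty)$. Integrate from $\max(t,t_0)$ to $\max(t,t_0)+u$. ∎

The next lemma will be applied to each stage of the design. Let $(B_i)$ be a stratified complete randomization to levels $0$ and $1$, with all proportions in $[c,1-c]$. Consider
$$Z=(X,T)=z_0+\sum_iB_iz_i+\sum_i\xi_i(B_i)\in\mathbb R^{K+3}.$$
The fixed vectors $z_i$ sum to zero in each stratum. The vectors $\xi_i(b)\sim\mathcal N(0,S_i(b))$ are independent of each other and of $B$. Put $\Theta_i=z_iz_i^T+S_i(0)+S_i(1)$. In this lemma, $Z^\circ=(X^\circ,T^\circ)$ is normal with the mean and covariance of $Z$.

**Lemma S2.** *Suppose that $\|\sum_i\Theta_i\|\le1/c$, $\max_i\operatorname{tr}\Theta_i\le h$, $\operatorname{tr}\operatorname{cov}(X)\ge cK$, $0<d\le K/c$, and $1\le r\le K/c$. If $\varepsilon=(hr^3)^{1/32}\le1/C$, then for $f\in\mathcal F$,*
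$$\big|Ef(T)\mathcal I(\|X\|^2\le d)-Ef(T^\circ)\mathcal I(\|X^\circ\|^2\le d)\big|\le C\varepsilon\{\operatorname{pr}(\|X^\circ\|^2\le d)+e^{-r}\}.$$
*Without the lower bound on the trace, we still have $|Ef(T)-Ef(T^\circ)|\le C\sqrt h$.*

*Proof.* We may assume $h>0$. By linearity, we may replace $f$ by $(f+3)/2$ or by $1$, so assume $1\le f\le2$.

*Step 1: smoothing.* Let $F$ and $\Lambda$ be as in Lemma S1 for $X^\circ$. Put $\kappa=\Lambda/\varepsilon^2$ and $\rho=\kappa\sqrt K\ge1$. Then $\rho^3\sqrt h=C_1^3\varepsilon\le1$. Define
$$\phi_\pm(y)=[1+\exp\{\kappa(y-d)\mp1/\varepsilon\}]^{-1}.$$
Since $e^{-1/\varepsilon}\le\varepsilon$,
$$\phi_-(y)-2\varepsilon\phi_+(y)\le\mathcal I(y\le d)\le\phi_+(y)/(1-\varepsilon).$$
With a standard logistic variable $\mathsf L$, we have $E\phi_\pm(\|X^\circ\|^2)=EF\{d+(\pm\varepsilon+\varepsilon^2\mathsf L)/\Lambda\}$. By Lemma S1, this differs from $F(d)$ by at most $C\varepsilon\{F(d)+e^{-r}\}$.

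For $z=(x,t)$, let $H(z)=f(t)\phi_\pm(\|x\|^2)+e^{-r}$. It now suffices to show
$$|\log EH(Z)-\log EH(Z^\circ)|\le C\rho^3\sqrt h.\tag{S1}$$

*Step 2: derivatives.* We have $|\phi_\pm^{(j)}|\le C\kappa^j\phi_\pm$ for $j\le3$. Also $\varepsilon/\Lambda\le K$ and $\kappa K\ge\sqrt c\,r$, so $\phi_\pm(d+K+Kv)\le e^{-\sqrt c\,rv}$ for $v\ge0$. Treating $v\le2/\sqrt c$ and $v>2/\sqrt c$ separately gives
$$(1+\|x\|^2/K)^{3/2}\phi_\pm(\|x\|^2)\le CH(z).$$
In particular, $\|\nabla H\|\le C\rho H$. Define
$$N_z=\operatorname{diag}\Big(\frac{xx^T}{K+\|x\|^2}+\frac{I_K}K,\ I_3\Big).$$
Then $\operatorname{tr}N_z\le5$, $\|N_z\|\le2$, and $N_{z+u}\preceq4(1+\|u\|^2)N_z$. Therefore
$$H(z+u)N_{z+u}\preceq Ce^{C\rho\|u\|}H(z)N_z.\tag{S2}$$

For a direction $v=(v_x,v_t)$, write $|v|_z=(v^TN_zv)^{1/2}$. Differentiating $H$ produces three kinds of factors, bounded by
$$\|v_t\|\le|v|_z,\qquad \kappa|x^Tv_x|\le\rho(1+\|x\|^2/K)^{1/2}|v|_z,\qquad \kappa|v_x^Tv_x'|\le\rho\|v\|\,|v'|_z.$$
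A third derivative contains at most one factor of the last kind in each term. Combining these bounds with (S2) gives
$$|\nabla^3H(z+u)[v_1,v_2,v_3]|\le C\rho^3e^{C\rho\|u\|}H(z)\max_j\|v_j\|\,\max_j|v_j|_z^2.\tag{S3}$$

*Step 3: interpolation.* Take $Z^\circ$ independent of everything else. Put $Z_s=z_0+\sqrt s(Z-z_0)+\sqrt{1-s}(Z^\circ-z_0)$ and $\psi(s)=EH(Z_s)$. Gaussian integration by parts gives, for $0<s<1$,
$$2\psi'(s)=s^{-1/2}E\{(Z-z_0)^T\nabla H(Z_s)\}-E\langle\operatorname{cov}Z,\nabla^2H(Z_s)\rangle.$$
In a stratum of size $n$, let $\delta_{ij}=z_i-z_j$ and $\omega=\operatorname{pr}(B_i=1,B_j=0)$. Within that stratum,
$$\sum_iB_iz_i=\frac1n\sum_{i<j}(B_i-B_j)\delta_{ij},\qquad\operatorname{cov}\Big(\sum_iB_iz_i\Big)=\frac\omega n\sum_{i<j}\delta_{ij}\delta_{ij}^T=\omega\sum_iz_iz_i^T.\tag{S4}$$

Hence $2\psi'(s)$ is a sum of two kinds of terms. Each pair $i<j$ in a stratum contributes $\omega/n$ times
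$$s^{-1/2}E\,\delta_{ij}^T\{\nabla H(Z^{10})-\nabla H(Z^{01})\}-E\,\delta_{ij}^T\nabla^2H(Z_s)\delta_{ij},\tag{S5}$$
where $Z^{bb'}$ has the law of $Z_s$ given $(B_i,B_j)=(b,b')$. After integration by parts in $\xi_i(b)$, each unit and level contributes $\operatorname{pr}(B_i=b)$ times
$$E\{\langle S_i(b),\nabla^2H(Z_s)\rangle\mid B_i=b\}-E\langle S_i(b),\nabla^2H(Z_s)\rangle.\tag{S6}$$

*Step 4: coupling.* For (S5), modify $B$ as follows. If unit $i$ has level $0$, exchange its level with that of a uniformly chosen level-$1$ unit in the stratum. If unit $j$ then has level $1$, exchange its level with that of a uniformly chosen level-$0$ unit. By symmetry among the other units, the result has the law of $B$ given $(B_i,B_j)=(1,0)$. Use it to define $Z^{10}$, and exchange the levels of $i$ and $j$ to define $Z^{01}$.

Let $I$ consist of $i$, $j$, and the at most two chosen partners, and put $\Theta_I=\sum_{k\in I}\Theta_k$. Let $Z^-$ be $Z_s$ with the terms $\sqrt s\{B_kz_k+\xi_k(B_k)\}$, $k\in I$, removed. Condition on $B$, the partners, and $Z^-$. Each of $Z_s,Z^{10},Z^{01}$ then has the form $Z^-+\sqrt s\,\eta$, where $\eta$ is normal with $E\eta\eta^T\preceq4\Theta_I$. The conditional mean of $Z^{10}-Z^{01}$ is $\sqrt s\,\delta_{ij}$.

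Expand both parts of (S5) around $Z^-$. The leading terms both equal $\delta_{ij}^T\nabla^2H(Z^-)\delta_{ij}$ and cancel. To bound the remainders, use (S3) and Hölder's inequality with two dimension-free Gaussian facts. First, $Ee^{C\rho\|\eta\|}$ is bounded, because $\rho\sqrt h\le1$. Second, the $L^3$ norm of a nonnegative quadratic form in a normal vector is at most $C$ times its mean. The conditional remainder is thus at most
$$C\rho^3\sqrt h\,H(Z^-)\langle N_{Z^-},\Theta_I\rangle.$$

With conditional probability at least $1/2$, we have $\|Z_s-Z^-\|\le C\sqrt h$. By (S2), we may therefore replace $Z^-$ by $Z_s$ in the expectation of this bound, at the cost of a constant. Given $B$ and all the normal vectors, any unit of the stratum is a partner with probability at most $2/(cn)$. So (S5) is at most
$$C\rho^3\sqrt h\,E\Big\{H(Z_s)\Big\langle N_{Z_s},\ \Theta_i+\Theta_j+n^{-1}\sum_{k\text{ in the stratum}}\Theta_k\Big\rangle\Big\}$$
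in absolute value.

The same bound, without $\Theta_j$, holds for (S6). For this, use a single exchange to force $B_i=b$, and write $S_i(b)=E\delta\delta^T$ with an independent centered normal vector $\delta$.

Summing all terms gives
$$|\psi'(s)|\le C\rho^3\sqrt h\,E\Big\{H(Z_s)\Big\langle N_{Z_s},\sum_i\Theta_i\Big\rangle\Big\}\le C\rho^3\sqrt h\,\psi(s).$$
Integration proves (S1). For the last assertion, apply Steps 3 and 4 with $H(z)=f(t)$ and $\rho=1$. ∎

*Proof of Theorem 1.* Condition 1(i) gives $c\le\hat\alpha_a\le1/c$. The law of total covariance gives $\sum_{w,a}p_a\operatorname{cov}\{X_w(a)\}\preceq I_K$. Together with (1) and Condition 1(iii), these imply $\|\operatorname{cov}\{(X,T)\mid A\}\|\le C$ for every $A$.

The second block of $\hat\tau_{{\rm ht},x}$ is
$$\sum_w\frac{\alpha_w}{2W_{A_w}}\{\hat x_w(1)-\hat x_w(0)\}.\tag{S7}$$
It equals $P\sum_wX_w(A_w)$ for a fixed matrix $P$, and its covariance $PP^T$ has rank $L_{\rm in}$. Given any $A$, it has mean zero and covariance at least $c'PP^T$. Thus $PV(A)P^T\succeq c'PP^T$ for both schemes, and
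$$\|V(A)\|\le C,\qquad\operatorname{tr}V(A)\ge c'L_{\rm in}.\tag{S8}$$

Given $A$, the vector $(X,T)$ has the form in Lemma S2, with whole plots as strata and $\xi_i(b)=0$. Its centered coefficients satisfy $\|z_i\|^2\le h_{\rm in}$, and (S4) gives $\|\sum_iz_iz_i^T\|\le C$. If $L_{\rm in}\ge cK$, apply the first assertion of the lemma. If $L_{\rm in}=0$, then $\mathcal M=\check{\mathcal M}$ depends only on $A$, and we apply the last assertion. Averaging over $A$ gives, in both cases,
$$|Ef(A,T)\mathcal I(\mathcal M)-Ef(A,\check T)\mathcal I(\check{\mathcal M})|\le C(h_{\rm in}r^3)^{1/32}\{\operatorname{pr}(\check{\mathcal M})+e^{-r}\}.$$
Taking $f=1$ shows that both acceptance probabilities are at least $e^{-r}/2$ when $h_{\rm in}r^3$ is small enough. Dividing by them completes the proof. ∎

### S1.2 Proof of Theorem 2

**Lemma S3.** *Let $W\to\infty$ with $c\le p_1\le1-c$.*

*(a) For every $\delta>0$ and $v\in\mathbb R^W$, $Ee^{v^T\tilde A}\le C_\delta e^{(1+\delta)\|v\|^2/8}$.*

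*(b) Suppose that $Q\succeq0$, $\operatorname{tr}Q=O(1)$, $\limsup\|Q\|<1$, and $\|v\|=O(1)$. Then, for large $W$, $\exp(2\tilde A^TQ\tilde A+v^T\tilde A)$ has a bounded moment of some fixed order greater than one. The same holds with $A^\circ$ in place of $\tilde A$.*

*(c) Let $P_1$ and $P_2$ satisfy $P_j1_W=0$ and $\|P_j\|_F=O(1)$, with largest column norm tending to zero. If $P_1$ has a fixed number of rows, then $(P_1\tilde A,\|P_2\tilde A\|^2)\approx(P_1A^\circ,\|P_2A^\circ\|^2)$.*

*Proof.* (a) Let $A'$ have independent Bernoulli$(p_1)$ coordinates. Then $A$ has the law of $A'$ given $\sum_wA'_w=W_1$, an event of probability at least $c'/\sqrt W$. Hoeffding's lemma gives
$$Ee^{v^T\tilde A}\le C\sqrt W\,e^{\|v\|^2/8}\operatorname{pr}_v\Big(\sum_wA_w'=W_1\Big),$$
where $\operatorname{pr}_v$ is the product law tilted by $e^{v^TA'}$. If $\|v\|^2\le W/2$, at least half of the coordinates have $|v_w|\le1$. The tilted Bernoulli sum then has variance at least $c'W$, so its point probabilities are at most $C/\sqrt W$. Otherwise, $\sqrt W\le C_\delta e^{\delta\|v\|^2/8}$.

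(b) With $\xi\sim\mathcal N(0,I_W)$, write
$$e^{2(1+\delta)\tilde A^TQ\tilde A}=E_\xi\exp(2\sqrt{1+\delta}\,\xi^TQ^{1/2}\tilde A).$$
Apply (a) given $\xi$. The remaining exponent is $(1+\delta)^2\xi^TQ\xi/2$ plus an affine function of $\xi$ with bounded intercept and gradient. Its exponential has bounded mean for small $\delta$. For $A^\circ$, use $\Sigma_{AA}\preceq W\{4(W-1)\}^{-1}I$.

(c) Couple $A$ and $A'$ by taking their supports to be initial segments of one random ordering. Their difference is, up to sign, the indicator of a simple random sample of expected size at most $\sqrt W$. Hence
$$E\{v^T(A-A')\}^2\le W^{-1/2}\|v\|^2\qquad(v\perp1_W).\tag{S9}$$
We may therefore replace $A$ by $A'$.

Rotate the rows of $P_2$ to be orthogonal, with decreasing squared norms $\sigma_j$; this preserves the column norms. Lindeberg's theorem applies jointly to $P_1$ and the first $n$ rows of $P_2$. Under both $A'$ and $A^\circ$, the remaining quadratic form has variance at most $C\sum_{j>n}\sigma_j^2\le C/n$, and its two means differ by $o(1)$. Let $W\to\infty$ and then $n\to\infty$. ∎

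*Proof of Theorem 2.* Let the $\check Z_w(a)$ be normal with the means and covariances of the $Z_w(a)$, independent of each other and of $A$. Put $Z'=(X',T')=\sum_w\check Z_w(A_w)$.

Apply Lemma S2 to $Z'$, with the whole plots forming one stratum, $z_w=EZ_w(1)-EZ_w(0)$, $h=Ch_{\rm b}$, and $r=\ell$. Its norm condition follows from (S4), $\Sigma_{XX}=I_K$, and Condition 2. We obtain
$$\operatorname{pr}(\|X'\|^2\le d)\sim e^{1-\ell},\qquad T'\mid\{\|X'\|^2\le d\}\ \approx\ T^\circ\mid\{\|X^\circ\|^2\le d\}.\tag{S10}$$
The last distribution is the right side of (2). For $*={\rm ht}$, we may take $(\check X,\check T)=Z'$.

For $*={\rm haj}$, we may take $(\check X,\check T)=\sum_aZ^{(a)}/\hat\alpha_a$, where $Z^{(a)}=(X^{(a)},T^{(a)})=\sum_{w:A_w=a}\check Z_w(a)$. With $u_w=EX_w(1)-EX_w(0)$, the definitions give $EX_w(1)=p_0u_w$ and $EX_w(0)=-p_1u_w$. By (S4), $\sum_wu_wu_w^T\preceq CI$. Lemma S3(a) and Condition 2 therefore give
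$$Ee^{v^TZ^{(a)}}\le Ce^{C\|v\|^2},\qquad Ee^{s(\hat\alpha_a-1)}\le Ce^{Cs^2\sigma^2},\qquad\sigma^2=W^{-2}\sum_w\alpha_w^2.$$
Averaging the first bound over a normal $v$ gives $Ee^{c'\|X^{(a)}\|^2}\le Ce^K$ and $Ee^{c'\|T^{(a)}\|^2}\le C$.

Choose $\omega\to\infty$ so slowly that $\omega^{3/2}\sigma\ell\sqrt K\to0$. Outside an event of probability $O(e^{-\omega\ell})=o(e^{-\ell})$,
$$\|X^{(a)}\|^2\le C\omega K,\qquad\|T^{(a)}\|^2\le C\omega\ell,\qquad|\hat\alpha_a-1|\le C\sigma\sqrt{\omega\ell}.$$
On this good event, $\|\check T-T'\|=o(1)$ and $\big|\|\check X\|^2-\|X'\|^2\big|\le u$ for a deterministic $u=o(\sqrt{K/\ell})$. Use Lemma S2 at the thresholds $d\pm u$, and then Lemma S1 with an arbitrary fixed $\varepsilon$. They give $\operatorname{pr}(d-u<\|X'\|^2\le d+u)=o(e^{-\ell})$. So (S10) also holds for $(\check X,\check T)$.

Finally, (S4) gives $h_{\rm in}\le Ch_{\rm b}$. Theorem 1 with $r=\ell$ transfers (S10) to $(X,T)$. ∎

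### S1.3 Proof of Corollary 1

Let $k_w$ be the average of $1+\|x_{ws}\|^4+\sum_{a,b}Y_{ws}(ab)^4$ over whole plot $w$. The cited conditions bound $p_a$ and $q_{wb}$ away from zero, give $W\operatorname{cov}(\hat\tau_{{\rm ht},x})$ an invertible limit with or without centering, and imply
$$W^{-1}\sum_w\alpha_w^2k_w=O(1),\qquad W^{-2}\sum_w\alpha_w^4k_w\to0.$$
The population means are then bounded, so centering preserves these two relations.

The covariance of (S7), multiplied by $W$, has trace at most
$$CW^{-1}\sum_w\alpha_w^2M_w^{-1}k_w^{1/2}=CN^{-1}\sum_w\alpha_wk_w^{1/2}=O(W/N).$$
Invertibility thus forces $N=O(W)$ and $L_{\rm in}=L=K/3$. In particular, $\alpha_w\ge c'$.

Since $\|R\|^2=O(W)$, we have $E\|Z_w(a)\|^2\le CW^{-1}\alpha_w^2k_w^{1/2}$. These bounds have a bounded sum and a vanishing maximum. Also, $K$ and $\ell$ are constant and $W^{-2}\sum_w\alpha_w^2\to0$. ∎

### S1.4 Proof of Theorem 3

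Suppose for the moment that $\ell\to\infty$. Since $d\ge cK$, we have $K\to\infty$, and the central limit theorem gives $\beta\sqrt K\to\infty$. Put
$$\lambda=\frac\beta{1-\beta},\qquad\ell_0=\frac K2\{-\log(1-\beta)-\beta\},\qquad\pi_0=\frac{e^{-\ell_0}}{\beta\sqrt{\pi K}}.$$

**Lemma S4.** *Suppose that $\beta\le1-c$, $\beta\sqrt K\to\infty$, $\|V\|\le1/c$, and $\operatorname{tr}V\ge cK$. Then*
$$g(m,V)=\varrho\,\pi_0\det\{I+\beta(V-I)\}^{-1/2}\exp\{-\tfrac\lambda2m^T(I+\lambda V)^{-1}m\},$$
*where $\varrho\le C$ uniformly in $(m,V)$ for large $K$. If $\|m\|$, $\beta\operatorname{tr}(V-I)$, and $\beta\|V-I\|_F$ are bounded, then $\varrho\to1$.*

*Proof.* Tilting $\mathcal N(m,V)$ by $e^{-\lambda\|x\|^2/2}$ gives a normal law with mean $(I+\lambda V)^{-1}m$ and covariance $V'=V(I+\lambda V)^{-1}$. Let $Q$ be its squared norm, with density $f_Q$. Since $I+\lambda V=(1+\lambda)\{I+\beta(V-I)\}$, the formula holds with
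$$\varrho=\beta\sqrt{\pi K}\int_0^\infty e^{-\lambda u/2}f_Q(d-u)\,du.$$
At least $c'K$ eigenvalues of $V'$ exceed $c'$. So $|Ee^{isQ}|\le(1+c's^2)^{-c'K}$, and Fourier inversion gives $f_Q\le C/\sqrt K$. This proves $\varrho\le C$.

For the second assertion, apply to the eigenvalues of $V$ the expansion
$$\frac v{1+\lambda v}=(1-\beta)+(1-\beta)^2(v-1)+O\{\beta(v-1)^2\}.$$
It gives $EQ=d+O(1/\beta)=d+o(\sqrt K)$ and $\operatorname{var}Q\sim2K(1-\beta)^2$. Lyapunov's theorem applies to $Q$. The bound on the characteristic function upgrades this to uniform convergence of the standardized density. As $\lambda\sqrt K\to\infty$, the integral is asymptotic to $(2/\lambda)\{4\pi K(1-\beta)^2\}^{-1/2}=1/(\beta\sqrt{\pi K})$. ∎

Taking $m=0$ and $V=I$ shows that, when $\ell\to\infty$,
$$e^{1-\ell}\sim\pi_0,\qquad\ell\sim\ell_0,\qquad\beta^2K/4\le\ell_0\le C\beta^2K.\tag{S11}$$

*Proof of Theorem 3.* Write $m=m(A)$, $V=V(A)$, $\mu=E(T\mid A)$, $V_T=\operatorname{cov}(T\mid A)$, and $V_{XT}=\operatorname{cov}(X,T\mid A)$. Bars denote expectations of these matrices. Let $U=\operatorname{cov}(m)$ and $D=\sum_w\tilde A_wD_w$. Then
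$$V=I-U+D,\qquad\operatorname{tr}D=\gamma^T\tilde A,\qquad\operatorname{tr}D^2=2\tilde A^TJ\tilde A,\qquad J_{ww}\le CK/W^2.\tag{S12}$$

Here $0\preceq U\preceq I$, and $U$ has bounded rank. Since $K\to\infty$, we must have $L_{\rm in}>0$. So (S8) gives $\operatorname{tr}V\ge c'K$ for all $A$. By Condition 2, $\mu$ and the coordinates of $m$ in the range of $U$ are linear forms in $\tilde A$ of the kind in Lemma S3(c).

The matrices $V_T$ and $V_{XT}$ are uniformly bounded and affine in $\tilde A$. Conditions 2 and 3 give
$$E\|V_T-\bar V_T\|_F^2\le C\sum_{w,a}\|\operatorname{cov}T_w(a)\|_F^2\to0,$$
$$E\|V_{XT}-\bar V_{XT}\|_F^2\le C\sum_{w,a}\|\operatorname{cov}X_w(a)\|\operatorname{tr}\operatorname{cov}T_w(a)\to0.$$
For fixed $t\in\mathbb R^3$, a Gaussian change of mean gives
$$\mathcal W_t:=E\{e^{t^T\check T}\mathcal I(\check{\mathcal M})\mid A\}=\exp(t^T\mu+t^TV_Tt/2)\,g(m+V_{XT}t,V).$$
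The moment generating function of $\check T$ given $\check{\mathcal M}$ is $E\mathcal W_t/E\mathcal W_0$. We identify its limit along subsequences on which all bounded parameters of fixed dimension converge.

*Part (i).* By (S12), $\|V-I\|_F^2=o_{\mathbb P}(K)$. Given $A$, the variable $\|\mathcal N(m+V_{XT}t,V)\|^2$ has mean $K+\gamma^T\tilde A+O_{\mathbb P}(1)$ and variance $2K\{1+o_{\mathbb P}(1)\}$. With $\Phi$ the standard normal distribution function, Lyapunov's theorem gives
$$\mathcal W_t=\exp(t^T\mu+t^T\bar V_Tt/2)\,\Phi\Big(\frac{d-K-\gamma^T\tilde A}{\sqrt{2K}}\Big)+o_{\mathbb P}(1).$$
Lemma S3(a) gives uniform integrability, and Lemma S3(c) lets us replace $\tilde A$ by $A^\circ$. Thus
$$E\mathcal W_t=E\{e^{t^TT^\circ}\mathcal I(\gamma^TA^\circ+\sqrt{2K}\epsilon_0\le d-K)\}+o(1).$$
At $t=0$, this is bounded away from zero. Theorem 1 with a constant $r$ proves (i).

*Part (ii).* By (S11), (S12), and $\ell=O(W)$, we have $\beta^2J_{ww}=O(1/W)$. Hence $\beta\|D\|_F=O_{\mathbb P}(1)$.

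We also have $\beta\|D\|=o_{\mathbb P}(1)$. To see this, let $D'=\sum_w(A_w'-p_1)D_w$ under the coupling in (S9). Then $\beta^2E\|D-D'\|_F^2\to0$. Only $O(W^2)$ terms survive in the expansion of $E\operatorname{tr}(D')^4$, and each is $O(K/W^4)$. So $\beta^4E\|D'\|^4\le C\beta^4K/W^2\to0$.

Now factor the determinant in Lemma S4 as
$$\det\{I+\beta(V-I)\}^{-1/2}=\det(I+\beta D)^{-1/2}\det\big[I+\beta U^{1/2}\{I+\beta(V-I)\}^{-1}U^{1/2}\big]^{1/2}.$$
The last factor lies in $[1,C]$, because $U$ has bounded rank and $I+\beta(V-I)\succeq cI$. It equals $k_0+o_{\mathbb P}(1)$ for a deterministic $k_0\in[1,C]$. Taylor expansion of the other factor gives
$$-\tfrac12\log\det(I+\beta D)=-\tfrac\beta2\gamma^T\tilde A+\tfrac{\beta^2}2\tilde A^TJ\tilde A+o_{\mathbb P}(1).$$
Lemma S4 now yields $\mathcal W_t/\pi_0=k_0\exp\{\Psi_t(\tilde A)+o_{\mathbb P}(1)\}$, where
$$\Psi_t(\tilde A)=t^T\mu+\tfrac12t^T\bar V_Tt-\tfrac\lambda2(m+\bar V_{XT}t)^T(I+\lambda\bar V)^{-1}(m+\bar V_{XT}t)-\tfrac\beta2\gamma^T\tilde A+\tfrac{\beta^2}2\tilde A^TJ\tilde A.$$

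To pass to expectations, we need a bound valid for every $A$. The eigenvalues of $D$ are at least $-1$, and $\{x-\log(1+x)\}/x^2$ decreases on $(-1,\infty)$. Therefore
$$-\tfrac12\log\det(I+\beta D)\le-\tfrac\beta2\operatorname{tr}D+(\ell_0/K)\operatorname{tr}D^2.$$
Consequently,
$$\mathcal W_t/\pi_0\le C\exp\{t^T\mu-\tfrac\beta2\gamma^T\tilde A+2(\ell_0/K)\tilde A^TJ\tilde A\}.$$
By (S11), $e^{\Psi_t}$ obeys the same bound at any argument. Since $\limsup\theta<1$, parts (b) and (c) of Lemma S3 give
$$E\mathcal W_t/\pi_0=k_0Ee^{\Psi_t(A^\circ)}+o(1).$$
The right side is bounded away from zero and infinity.

Given $A^\circ$, the vector $(X^\circ,T^\circ)$ has the linear means $m$ and $\mu$ evaluated at $A^\circ$, and covariance blocks $\bar V,\bar V_{XT},\bar V_T$. So $Ee^{\Psi_t(A^\circ)}/Ee^{\Psi_0(A^\circ)}$ is the moment generating function of $T^\circ$ after tilting by
$$e^{-\lambda\|X^\circ\|^2/2}\cdot\exp\{-\tfrac\beta2\gamma^TA^\circ+\tfrac{\beta^2}2(A^\circ)^TJA^\circ\}.$$

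The first factor changes the covariance of $X^\circ$ to $(1-\beta)I$. After this tilt, $A^\circ$ has covariance $\Gamma$, $T^\circ$ has covariance $\Sigma_{TT}-\beta\Sigma_{TX}\Sigma_{XT}$, and their cross-covariance is $\Delta$. The second factor gives $A^\circ$ the mean $-\frac\beta2\Gamma(I-\beta^2J\Gamma)^{-1}\gamma$ and the covariance $\Gamma+\beta^2\Gamma(I-\beta^2J\Gamma)^{-1}J\Gamma$. It leaves the conditional law of $T^\circ$ given $A^\circ$ unchanged. This yields the stated $\nu$ and $\Xi$.

The inverses are bounded because $\beta^2\|J\|\|\Gamma\|\le\theta+o(1)$. Moreover,
$$\Xi=\beta^2\Delta J^{1/2}(I-\beta^2J^{1/2}\Gamma J^{1/2})^{-1}J^{1/2}\Delta^T\succeq0.$$
Finally, $\operatorname{pr}(\check{\mathcal M})\asymp e^{-\ell}$, so Theorem 1 with $r=2\ell$ proves (ii). ∎

### S1.5 Proof of Corollary 2

In both regimes, $\|\zeta_{K,d}\|^2/K-(1-\beta)\to0$ in probability. This follows from the law of large numbers in (i), and from the Chernoff bound and (S11) in (ii). By spherical symmetry, the right side of (2) is then asymptotically $\mathcal N(0,\Sigma_{TT}-\beta\Sigma_{TX}\Sigma_{XT})$. This proves the criterion for (ii).

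In (i), $\beta\to0$. The mean of the conditional normal law is $-\Sigma_{TA}\gamma/\sqrt K$ times a positive factor bounded away from zero, and its second moments are bounded. So the stated criterion is necessary. It is sufficient because it makes $T^\circ$ asymptotically independent of the conditioning variable.

If $p_0=p_1$, replacing $A$ by $1_W-A$ preserves the design. It multiplies $\hat\tau_{{\rm ht},x}$ by the orthogonal matrix $O=\operatorname{diag}(-1,1,-1)\otimes I_L$. Hence $O$ commutes with $R^TR$. Since $G_{0b}=\operatorname{diag}(-1,1,-1)G_{1b}$, the covariances of $X_w(0)$ and $X_w(1)$ have equal traces, so $\gamma=0$. The last claim follows from $\beta^2\|J\|=O(\ell/W)$. ∎

### S1.6 Proof of Theorem 4

Here $\gamma=0$, and (S11) gives $\beta\asymp\sqrt{W/K}\to0$ and $\ell\sim\beta^2K/4$. The relations (S12) remain valid. The rank of $U$ is less than $W$, so $\operatorname{tr}U\le W$ and $L_{\rm in}\ge cK$. For every $A$, we have $\|m\|^2\le CW$ and $\|D\|\le C$. Put
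$$Q=\ell J/K,\qquad \chi(A)=\operatorname{tr}(D^2)/K.$$
Then $\ell\chi(A)=2\tilde A^TQ\tilde A$, $\|Q\|=\theta$, $Q1_W=0$, and $Q_{ww}\le C/W$.

*The weights.* Given $A$, the variable $S=\|\check X\|^2$ has mean $K+O(W)=d+\beta K\{1+o(1)\}$ and variance $2K\{1+\chi(A)\}+O(W)$. Its centered cumulant generating function is $s^2\operatorname{var}(S\mid A)/2+O(|s|^3K)$ for $|s|\le c'$.

We use the following case of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). If $s_n\to\infty$ and $s_n^{-1}\log Ee^{us_nY_n}\to ku^2$ for all real $u$, with $k>0$, then $s_n^{-1}\log\operatorname{pr}(Y_n\le y)\to-y^2/(4k)$ for $y<0$.

Apply it to $\{S-E(S\mid A)\}/(\beta K)$ with speed $\beta^2K$, along any sequence of assignments for which $\chi(A)$ converges. Since $\chi$ is bounded, a subsequence argument gives, uniformly in $A$,
$$\log\operatorname{pr}(\check{\mathcal M}\mid A)=-\ell+\frac{\ell\chi(A)}{1+\chi(A)}+o(W).\tag{S13}$$
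In particular, $\operatorname{pr}(\check{\mathcal M})\ge e^{-\ell-o(W)}$. Theorem 1 with $\Omega=0$ and $r=2\ell$ shows that $\operatorname{pr}(\mathcal M)\sim\operatorname{pr}(\check{\mathcal M})$. It also shows that the laws of $A$ given $\mathcal M$ and given $\check{\mathcal M}$ differ by $o(1)$ in total variation.

*Part (i).* By (S13), the density of $A$ given $\check{\mathcal M}$, relative to complete randomization, is at most $\exp\{2\tilde A^TQ\tilde A+o(W)\}$. By Lemma S3(b) and Hölder's inequality, any set of whole-plot assignments with original probability $O(e^{-c'W})$ has vanishing probability given $\mathcal M$. For bounded outcomes and fixed $\delta>0$, Lemma S3(a) shows that $\{\|E(\hat\tau_{\rm ht}\mid A)-\tau\|>\delta\}$ is such a set.

Next apply Hoeffding's bound for sampling without replacement in each whole plot. It gives
$$\operatorname{pr}\{\|\hat\tau_{\rm ht}-E(\hat\tau_{\rm ht}\mid A)\|>\delta\}\le Ce^{-c'N}.$$
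This is $o\{\operatorname{pr}(\mathcal M)\}$, because $N\ge L_{\rm in}\ge cK$ and $K/W\to\infty$. Part (i) follows.

*Part (ii).* Let $v$ be a unit eigenvector of $Q$ with eigenvalue $\theta$. Then $v\perp1_W$ and $v_w^2\le Q_{ww}/\theta\le C/W$. For a small fixed $s>0$, draw the $A_w$ independently with means $1/2+s\sqrt Wv_w$.

Under this law, the log likelihood ratio against fair coins has mean $2s^2W+O(s^4W)$, and $v^T\tilde A$ has mean $s\sqrt W$. By Hoeffding's inequality, outside an event of exponentially small probability, the log likelihood ratio is at most $2s^2W+Cs^3W$ and $v^T\tilde A\ge(1-s)s\sqrt W$. The sum $\sum_wA_w$ equals its mean $W/2$ with probability of order $W^{-1/2}$, by the local limit theorem for Bernoulli sums. Changing measure, we find that under complete randomization, for large $W$,
$$\operatorname{pr}\{v^T\tilde A\ge(1-s)s\sqrt W\}\ge\exp(-2s^2W-Cs^3W).$$

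On this event, $\ell\chi\ge2\theta(1-s)^2s^2W$. Since $\ell\asymp W$ and $\theta=O(1)$, it follows that $\ell\chi/(1+\chi)\ge2\theta s^2W-Cs^3W$. Choose $s$ small. Then (S13) and $\liminf\theta>1$ give
$$\operatorname{pr}(\check{\mathcal M})\ge e^{-\ell+3c_1W}$$
for some $c_1>0$ and all large $W$. Assignments with $\ell\chi\le c_1W$ contribute at most $e^{-\ell+2c_1W}$. Therefore
$$\operatorname{pr}(\tilde A^TQ\tilde A>c_1W/2\mid\mathcal M)\to1.$$

Since $\|\tilde A\|^2=W/4$, the eigenvalues of $Q$ not exceeding $c_1$ contribute at most $c_1W/4$ to this quadratic form. As $\operatorname{tr}Q\le C$, at most $C/c_1$ eigenvalues exceed $c_1$. One of them therefore has a deterministic unit eigenvector $u$ with
$$\operatorname{pr}(|u^T\tilde A|\ge c'\sqrt W\mid\mathcal M)\ge c'.$$
This vector satisfies $u_w^2\le Q_{ww}/c_1\le C/W$.

Set $Y_{ws}(ab)=\sqrt Wu_w/\alpha_w$. These outcomes are uniformly bounded and do not depend on the treatment, so $\tau=0$. The first coordinate of $\hat\tau_{\rm ht}$ is $4W^{-1/2}u^T\tilde A$, which proves (ii). ∎
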